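# Blind-CBM: Meaningless Concepts Attain the Capacity of Sparse Concept Bottleneck Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Bottleneck Models (CBMs) are often compared by their accuracy at a small Number of Effective Concepts (NEC), on the premise that a sparse final layer stops meaningless concepts from scoring well. The theorem behind this premise leaves two gaps. It concerns untrained concept layers, although real layers are often trained on annotations that depend on the class label, and it does not involve the NEC. We address both gaps by studying *blind annotation*, which tosses class-dependent coins and never inspects the image.

Take $k$ concepts, $C$ classes and a fixed NEC $s\ge2$. If $C=o(k^{(3s-1)/2})$, a linear concept layer trained on blind annotations asymptotically keeps all the accuracy that the least-squares probe attains with a fixed margin. This holds for every data distribution and every frozen backbone. Beyond that threshold no linear concept layer has this guarantee, even one designed with full knowledge of the data. For an unrestricted concept layer, blind annotation reaches the Bayes accuracy, and the threshold is $k^{2s-1}$. Both results extend to growing $s$, and they give the exact worst-case limit of the accuracy–NEC curve.

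## 1 Introduction

A Concept Bottleneck Model [2] predicts named concepts and then classifies from them. Its accuracy is weak evidence that the names are right, because concept values can leak other information about the label [3, 4].

Srivastava, Yan and Weng [1] proved that a Gaussian concept bottleneck layer (CBL) can reproduce any linear classifier once its width reaches the feature dimension. They proposed to limit the NEC, the average number of concepts read by a class, and to report the accuracy at a given NEC (ANEC). Whether ANEC measures semantic information depends on two questions that their theorem does not address.

1. **Challenge #1: Trained layers.** Their VLG-CBM asks its detector only about the concepts listed for the true class. The annotations therefore depend on the label even if the detector is useless. An untrained layer does not model this leakage.
2. **Challenge #2: Capacity.** To know what a small NEC rules out, one must know how many classes a CBM of given width and NEC can handle, and how many of these it can handle without meaningful concepts.

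Our contributions are as follows.

1. For **Challenge #1**, Section 3 constructs Blind-CBM. Its annotation rule and sparse final layer are drawn without access to images, class names or the data distribution. Section 4 shows that it asymptotically loses no accuracy against the benchmarks in Table 1.
2. For **Challenge #2**, we prove matching converses. The converse for linear layers covers every way of choosing the layer, so blind annotation is worst-case optimal for this architecture.
3. We derive the limiting ANEC curve, and a finite-size bound that allows arbitrary detectors and imperfect training.

| Concept labels | Concept layer | Accuracy matched | Threshold on $C$ |
|---|---|---|---|
| Blind, deterministic | Linear or unrestricted | Probe or Bayes | $k^s$ |
| Blind, random | Linear | Probe | $k^{(3s-1)/2}$ |
| Arbitrary, adapted to the data | Linear | Probe | $k^{(3s-1)/2}$ |
| Blind, random | Unrestricted | Bayes | $k^{2s-1}$ |

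*Table 1: The number of classes up to which a fixed NEC $s\ge2$ costs no accuracy on any distribution. "Probe" means the accuracy of the least-squares probe at a fixed margin.*

## 2 Related work

**Leakage in CBMs.** Leakage was observed in [3, 4], and the strength of random concepts in [5]. The analyses in [1, 6] treat random layers whose width is comparable to the feature dimension. De Santis et al. [7] generalize NEC and give experimental evidence that class-conditioned annotation leaks the label. The phenomenon itself is therefore not our discovery. We determine its extent.

**Output codes and sketches.** A deterministic blind annotation is an output code [8]. Recovering labels from compressed posteriors goes back at least to [9]. MACH [10] hashes classes and averages bucket probabilities, following the Count-Min sketch [11]. Theorem 4.4 analyzes that decoder.

Exact consistency for every distribution needs a convex surrogate of dimension $C-1$ [12]. In lower dimensions, [13] bounds the excess risk by the coherence of the code. This general bound does not vanish at fixed NEC, because nonnegative $s$-sparse codes have coherence at least $1/s$ when $C>k$. Our excess risk vanishes without any noise condition, and does so beyond the $k^s$ limit of binary codes.

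Two ideas are borrowed from sparse recovery. Storing part of an index in ratios of measurements appears in [14], and lower bounds through noisy channels appear in [15]. To our knowledge, the exponents $(3s-1)/2$ and $2s-1$, and their optimality for sparse class scores, are new.

## 3 Method

Let $(x,y)$ be an image and its label $y\in[C]$, where $C\ge2$. Let $z=\phi(x)\in\mathbb R^d$ be a frozen representation with finite second moments. Write $\eta_c(x)=\mathbb P(y=c\mid x)$, and let $\mathrm{Acc}^*=\mathbb E\max_c\eta_c(x)$ be the Bayes accuracy.

### 3.1 Blind generation of concept labels

A *blind annotation* is given by a table $M\in[0,1]^{C\times k}$. Concept $j$ receives the label $o_j\sim\mathrm{Bernoulli}(M_{yj})$, independently of $x$ given $y$.

Blind-CBM uses a random table with parameters $s,N,Q\in\mathbb N$ and $0<h\le1/20$. Form $s$ disjoint blocks of $K=\lfloor k/s\rfloor$ concepts. Give $\mathbb R^s$ the inner product $\langle u,v\rangle=\frac1s\sum_iu_iv_i$, with norm $|\cdot|$. We keep $\|\cdot\|$ for the Euclidean norm.

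- **Lists.** Draw $N$ lists. List $n$ contains one uniformly random concept $j(n,i)$ from each block $i$.
- **Profiles.** Fix $Q$ vectors $m\in[1-h,1+h]^s$ with $|m|=1$. If $Q=1$, take the all-ones vector. Otherwise $s\ge2$, and we require pairwise distances at least $\beta=hQ^{-1/(s-1)}/6$. Appendix A.1 shows that such vectors exist.
- **Assignment.** Each class $c$ draws a uniform list $n(c)$ and a uniform profile $m_c$.

All draws are independent. Set $M_{c,j(n(c),i)}=m_{c,i}/2$, and set all other entries to zero. As in VLG-CBM, only concepts on the list of the true class are ever marked. Several classes may share a list, in which case they differ only in their marking rates.

### 3.2 Training the concept bottleneck layer

We consider two layers, both at the population level.

**Linear CBL.** Let $f(z)\in\mathbb R^C$ be the affine least-squares fit of the one-hot vector $e_y$. We call $f$ the *probe*. Since it is an orthogonal projection,

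$$\sum_cf_c(z)=1\quad\text{almost surely},\qquad \mathbb E\|f(z)\|^2\le1. \tag{1}$$

The affine least-squares fit of the concept labels is $g=M^\top f(z)$. Its benchmark is the accuracy of the probe at margin $\gamma$:

$$\mathrm{Acc}_\gamma=\mathbb P\big(f_y(z)\ge f_c(z)+\gamma\text{ for all }c\ne y\big).$$

**Unrestricted CBL.** Minimizing binary cross entropy (BCE) over all predictors gives the concept probabilities $g=M^\top\eta(x)$. Its benchmark is $\mathrm{Acc}^*$.

### 3.3 Mapping concepts to classes

A final layer predicts the largest coordinate of $W_Fg+b_F$, breaking ties by index. Its NEC is the number of nonzero entries of $W_F$ divided by $C$. Let $\mathrm{ANEC}_\nu(g)$ be the supremum of the accuracy over final layers with NEC at most $\nu$.

Blind-CBM uses $W_F=(4/s)M$ and $b_F=0$, so its NEC is $s$. We write $\mathbb E\,\mathrm{Acc}$ for its accuracy averaged over the table. The data distribution is fixed before the table is drawn.

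## 4 What accuracy at a given NEC can certify

Let $k\to\infty$, with $s\ge1$ and $C$ allowed to depend on $k$. Given an exponent $\kappa=\kappa(s)$, we say that:

- $C$ is **below capacity** if $C\le(k/s)^{(1-\varepsilon)\kappa}$ for a fixed $\varepsilon>0$, or if $s\ge2$ is fixed and $C/k^\kappa\to0$;
- $C$ is **above capacity** if $C\ge(k/s)^{(1+\varepsilon)\kappa}$ for a fixed $\varepsilon>0$, or if $s\ge2$ is fixed and $C/k^\kappa\to\infty$.

All proofs are in the appendix.

### 4.1 Theoretical analysis of the linear CBL

**Theorem 4.1.** *Let $s=o(k)$ and $\kappa=(3s-1)/2$.*

*(a) If $C$ is below capacity, the parameters of Blind-CBM can be chosen so that, for every fixed $\gamma>0$,*

$$\mathbb E\,\mathrm{Acc}\ge\mathrm{Acc}_\gamma-o(1),$$

*uniformly over all data distributions, backbones and dimensions $d$.*

*(b) If $C$ is above capacity, then for every $\delta>0$ there are a fixed $\gamma>0$ and distributions with $\mathrm{Acc}_\gamma\to1$ on which, for all large $k$, every affine map $g:\mathbb R^d\to\mathbb R^k$ satisfies*

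$$\mathrm{ANEC}_\nu(g)\le\frac{\nu}{s+1}+\delta\qquad\text{for all }\nu\ge0. \tag{2}$$

*For fixed $s\ge2$, part (b) needs only $\liminf C/k^\kappa>0$.*

**Remark.** At $\nu=s$, (2) gives a constant loss when $s$ is fixed. For growing $s$, applying (b) with $\lfloor(1+\varepsilon/4)s\rfloor$ in place of $s$ gives $\mathrm{ANEC}_s\le(1+\varepsilon/4)^{-1}+\delta$. The architecture therefore carries $(1+o(1))\frac{3s-1}{2}\log\frac ks$ nats of class identity, and blind concepts attain this capacity.

**Remark.** When $k\ge C$ the leakage is elementary, since each class can have a private concept. One might hope to stop it by making classes share a small vocabulary. At NEC $5$, this fails until $k$ is as small as order $C^{1/7}$.

**Remark (BCE).** VLG-CBM trains its layer by BCE and passes logits to the final layer. Suppose $z$ has positive definite covariance, as in [1]. Part (a) then also holds for affine logits trained by BCE on the table $\frac12+\rho M$, in the limit $\rho\downarrow0$ taken for each distribution. An arbitrarily faint dependence of the annotations on the class is thus enough.

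### 4.2 Theoretical analysis of the unrestricted CBL

**Theorem 4.2.** *Let $s=k^{o(1)}$ and $\kappa=2s-1$.*

*(a) If $C$ is below capacity, the parameters of Blind-CBM can be chosen so that $\mathbb E\,\mathrm{Acc}\ge\mathrm{Acc}^*-o(1)$, uniformly over all data distributions.*

*(b) If $C$ is above capacity, then for every $\delta>0$ and all large $k$ there is a distribution with $\mathrm{Acc}^*\ge1-\delta$ on which $g=M^\top\eta$ satisfies (2) for every table $M\in[0,1]^{C\times k}$.*

**Remark.** Both exponents have the same explanation. Choosing which $s$ concepts to read gives about $k^s$ possibilities. Their values give $s-1$ usable ratios, because the overall scale varies with the image. Each ratio can be resolved to order $k^{-1/2}$ through a linear layer, and to order $k^{-1}$ through an unrestricted one. Tables with entries in $\{0,1\}$ cannot use the ratios, and their exponent is exactly $s$.

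Both converses remain true when each class score is an arbitrary measurable function of the concepts that the class reads. In particular, they cover logits and thresholded concepts.

### 4.3 The limiting ANEC curve

**Corollary 4.3.** *Take either layer, with its exponent $\kappa$ and its benchmark $\mathrm{Acc}_0$, equal to $\mathrm{Acc}_\gamma$ or $\mathrm{Acc}^*$. Let $C=k^{a+o(1)}$, where $a>0$ is fixed and is not a value of $\kappa$. Put $s_*=\min\{s\ge1:\kappa(s)>a\}$. For fixed $\nu\ge0$, blind annotation gives*

$$\mathbb E\,\mathrm{ANEC}_\nu\ge\min\Big\{1,\frac{\nu}{s_*}\Big\}\,\mathrm{Acc}_0-o(1)$$

*uniformly over distributions. For the linear CBL, no method of choosing the layer achieves a larger factor for every fixed $\gamma>0$. For the unrestricted CBL, no blind annotation achieves a larger factor.*

### 4.4 Arbitrary detectors at finite size

Now let $s\ge2$ divide $k$, and let each class draw its own independent list, with one uniform concept per block. The detector may inspect the image. We assume only that it marks concepts from the list of the true class, each with conditional probability at most $\rho\in(0,1]$ given $x$, $y$ and the lists. Every such detector qualifies with $\rho=1$.

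Define $\mu$ by writing the mean number of marks per image as $(1-\mu)\rho s$. Let $\hat g$ be any predictor of the concept probabilities. Let $\mathcal E$ be its excess BCE over the unrestricted minimizer, summed over concepts. Both $\mu$ and $\mathcal E$ are averaged over the lists.

**Theorem 4.4.** *On every data distribution, the final layer that averages $\hat g$ over each class's list has NEC $s$ and satisfies*

$$\mathbb E\,\mathrm{Acc}\ge\mathrm{Acc}^*-\frac2{\sqrt k}-\frac{7s\,C^{2/s}}{k}-3\mu-\frac3\rho\sqrt{\frac{\mathcal E}{s}}.$$

**Remark.** No term measures whether a marked concept is actually present. A detector that always says yes has $\mu=0$.

## 5 Conclusion, potential limitations and future work

We have determined how many classes a CBM can handle at a given width and NEC. With a linear concept layer, meaningless class-conditioned annotations already reach this limit. High ANEC on its own therefore does not certify concepts learned from such annotations. A baseline trained on blind annotations tests a source of leakage that the untrained baseline misses. None of this implies that the concepts of any particular model are meaningless.

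The results have four limitations.

- Theorems 4.1 and 4.2 are asymptotic population statements. Estimating marking rates precisely may take many samples, and we report no experiments.
- Our ANEC uses the best sparse final layer, which an elastic-net path need not find.
- The converses use worst-case distributions.
- For balanced classes, $\mathbb E\|f\|^2\le(d+1)/C$. A fixed probe margin therefore needs $d$ of order at least $C$, as in the benchmarks of [1].

When $d\ll C$, meaningful linear concepts may have a real advantage over blind ones. Quantifying that advantage remains open.

## References

[1] D. Srivastava, G. Yan, T.-W. Weng. VLG-CBM: Training concept bottleneck models with vision-language guidance. NeurIPS, 2024.

[2] P. W. Koh et al. Concept bottleneck models. ICML, 2020.

[3] A. Margeloiu et al. Do concept bottleneck models learn as intended? 2021.

[4] A. Mahinpei et al. Promises and pitfalls of black-box concept learning models. 2021.

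[5] A. Yan et al. Learning concise and descriptive attributes for visual recognition. ICCV, 2023.

[6] Y. Wang, A. Paschke. Concept flow models: Anchoring concept-based reasoning with hierarchical bottlenecks. arXiv:2606.19489, 2026.

[7] A. De Santis, S. Tong, M. Brambilla, L. Kagal. Learning concept bottleneck models from mechanistic explanations. arXiv:2603.07343, 2026.

[8] T. Dietterich, G. Bakiri. Solving multiclass learning problems via error-correcting output codes. JAIR, 1995.

[9] D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. NIPS, 2009.

[10] T. Medini et al. Extreme classification in log memory using count-min sketch. NeurIPS, 2019.

[11] G. Cormode, S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. J. Algorithms, 2005.

[12] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.

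[13] J. Zhang, C. Scott. Label embedding via low-coherence matrices. 2023.

[14] P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. FOCS, 2011.

[15] E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS, 2011.

[16] J. Vaaler. A geometric inequality with applications to linear forms. Pacific J. Math., 1979.

[17] K. Ball. Volumes of sections of cubes and related problems. Geometric Aspects of Functional Analysis, 1989.

# Appendix

We use two published facts about the cube $[-\frac12,\frac12]^n$.

- Every section by a linear subspace has volume at least $1$ [16].
- Every section by a linear subspace of codimension $j$ has volume at most $2^{j/2}$ [17]. By the Brunn–Minkowski inequality, this bound also holds for parallel sections.

We also use that the Euclidean unit ball in $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$.

## A Proof of Theorems 4.1(a) and 4.2(a)

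### A.1 Preliminaries

**Existence of profiles.** Let $s\ge2$. The set $\{u\in\mathbb R^s:\sum_iu_i=0,\ \|u\|_\infty\le h/2\}$ has $(s-1)$-dimensional volume at least $h^{s-1}$. A $|\cdot|$-ball of radius $\beta$ in the same hyperplane has volume at most $(6\beta)^{s-1}$. A maximal $\beta$-separated subset therefore has at least $(h/6\beta)^{s-1}=Q$ points.

Map each point $u$ to $m=\sqrt{1-|u|^2}\,\mathbf 1+u$. The images have norm one and lie in $[1-h,1+h]^s$. The map does not decrease distances.

**Lemma A.1.** *Let $D\ge1$, and let real numbers $a_e$ satisfy $\sum a_e^2\le D$ and $|\sum a_e|\le\sqrt R$. Throw them independently and uniformly into $R$ bins. Call $a_e$ large if $|a_e|>R^{-1/6}$. For $0<x\le1$, with probability $1-O(D^4x^{-4}R^{-1/3})$, no bin holds two large terms, and the other terms in each bin have a sum of absolute value at most $x$.*

*Proof.* There are at most $DR^{1/3}$ large terms, so two of them collide with probability at most $D^2R^{-1/3}$. Their absolute values sum to at most $DR^{1/6}$.

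Let $X$ be the sum of the other terms in a given bin. Then $|\mathbb EX|\le2DR^{-1/2}$ and $\operatorname{Var}X\le D/R$. The fourth central moments of its independent summands add to at most $DR^{-4/3}$. Hence $\mathbb EX^4=O(D^4R^{-4/3})$. Apply Markov's inequality and sum over the bins. ∎

### A.2 The decoding lemma

Fix $B\ge1$ and $0<\gamma<1$. Let $V_2=\{v\in\mathbb R^C:\sum_cv_c=1,\ \|v\|\le B\}$, and let $V_1\subseteq V_2$ be the probability simplex.

**Lemma A.2.** *Let $V$ be $V_1$ or $V_2$, and let $K\to\infty$. Assume that:*

1. *$C=o(NQ)$ and $N\ge K^{s/2}$.*
2. *Either (I) $N\le K^{(1-\varepsilon)s}$ and $h=\varepsilon/20$ for a fixed $\varepsilon\in(0,1)$, or (II) $s$ is fixed, $N=o(K^s)$ and $h=1/(20s)$.*
3. *If $Q>1$, then $s\ge2$, and $Q^{1/(s-1)}$ is $o(\sqrt K)$ for $V_2$, or $o(K/\sqrt s)$ for $V_1$.*

*Then, uniformly over $v\in V$ with $t:=\max_cv_c\ge\gamma$, the following holds with probability $1-o(1)$. Every maximizer $\hat c$ of $\sigma=W_FM^\top v$ satisfies $v_{\hat c}>t-\gamma$ and $\sigma_{\hat c}>0$.*

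*Proof.* Implicit constants may depend on $B$, $\gamma$ and $h$. Define the load of list $n$ in block $i$, and the total load on the corresponding concept, by

$$F_{n,i}=\sum_{c:\,n(c)=n}v_cm_{c,i},\qquad L_{n,i}=\sum_{n'}F_{n',i}\,\mathbf 1\{j(n',i)=j(n,i)\}.$$

Then $\sigma_c=\langle m_c,L_{n(c)}\rangle$. Call $c$ *leading* if $v_c\ge t/4$. There are at most $16B^2/\gamma^2$ leading classes.

**First, each leading class wins within its list.** Write $L_{n(c)}=v_cm_c+\xi$. Condition on the lists and on $n(c)$. Let $\pi_i$ be the fraction of lists containing $j(n(c),i)$. The other classes contribute independently to $\xi_i$. Its conditional variance is at most $4B^2\pi_i$, and its conditional mean has absolute value at most $2\pi_i|1-v_c|\le4B\pi_i$. Since $\mathbb E\pi_i\le1/K+1/N$,

$$\mathbb E|\xi|^2\le20B^2(1/K+1/N).$$

If $v\in V_1$, all contributions are nonnegative, so we also have

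$$\mathbb E|\xi|\le s^{-1/2}\sum_i\mathbb E\xi_i\le2\sqrt s\,(1/K+1/N).$$

Thus $|\xi|\to0$ in probability. If $Q>1$, then $N\ge K$, and assumption 3 gives $|\xi|/\beta\to0$ in probability. When $|\xi|<v_c\beta/2$, every profile $m\ne m_c$ satisfies

$$\langle m_c-m,L_{n(c)}\rangle\ge\tfrac12v_c|m_c-m|^2-|m_c-m|\,|\xi|>0.$$

Another class has both the list and the profile of $c$ with probability at most $C/(NQ)=o(1)$.

Hence, with probability $1-o(1)$, every leading class $c$ is the unique winner in its list and has $|\sigma_c-v_c|<h\gamma$. In particular, a class maximizing $v$ has score greater than $(1-h)t$. Any leading class with at least its score has $v_c>t-\gamma$.

It remains to exclude the lists with no leading class. Call such a list *dangerous* if

$$\sum_i(L_{n,i})_+\ge(1-2h)st. \tag{A.1}$$

If it is not dangerous, all its scores are below $(1+h)(1-2h)t<(1-h)t$. It suffices to show that, with probability $1-o(1)$, no list is dangerous.

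**Second, we bound the list loads.** Fix $i$ and put $a_c=v_cm_{c,i}$. Then $\sum a_c^2\le4B^2$ and $\mathbb E(\sum a_c)^2\le4B^2+4$. So $|\sum a_c|\le\sqrt N$ except with probability $O(1/N)$.

Condition on the profiles and apply Lemma A.1 with $R=N$ and $x=h\gamma$. The failure probability over all blocks is $O(sN^{-1/3})$, which is $o(1)$ because $N\ge K^{s/2}$. Outside this event, for every $i$:

- $F_{n,i}\le(1+2h)t$ for every list;
- $F_{n,i}\le(1+h)t/4+ht\le t/3$ for every list with no leading class;
- $F_{n,i}\le ht$ for every list containing no class with $|v_c|>N^{-1/6}/2$.

The last bound covers all but $4B^2N^{1/3}$ lists.

The variables $D_i=\sum_nF_{n,i}^2+|\sum_nF_{n,i}|$ have expectation $O(1)$. For any sequence $\omega\to\infty$, we may therefore also assume $\sum_iD_i\le s\omega$.

Now condition on the assignment of classes, so that only the concepts $j(n,i)$ are random. For a fixed list $n$, the variables $X_i=L_{n,i}-F_{n,i}$ are independent. Each is a sum of the numbers $F_{n',i}$, $n'\ne n$, multiplied by independent $\mathrm{Bernoulli}(1/K)$ variables.

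**Case (I).** Take $\omega=\sqrt{\log K}$, $t'=(1+2h)t$ and $\lambda=(\log K)/t'$. The function $(e^x-1-x)/x^2$ is increasing on $\mathbb R$, so

$$e^{\lambda u}-1\le\lambda u+Ku^2/t'^2\qquad\text{for }u\le t'.$$

Consequently,

$$\mathbb Ee^{\lambda(X_i)_+}\le1+\exp\Big(\frac1K\sum_{n'\ne n}(e^{\lambda F_{n',i}}-1)\Big)\le e^{O(1+D_i)}.$$

Suppose $F_{n,i}\le\alpha t$ for all $i$, where $\alpha\in\{h,1/3\}$. By Markov's inequality, (A.1) has probability at most

$$e^{O(s\omega)}K^{-s(1-2h-\alpha)/(1+2h)}\le e^{O(s\omega)}K^{-s(1-4h-\alpha)}.$$

The probability that some list is dangerous is therefore at most

$$e^{O(s\omega)}\Big(NK^{-s(1-5h)}+4B^2N^{1/3}K^{-s(2/3-4h)}\Big)\le e^{O(s\omega)}\Big(K^{-3\varepsilon s/4}+4B^2K^{-2s/15}\Big)=o(1).$$

**Case (II).** Let $\omega$ grow so slowly that $\omega^4K^{-1/3}\to0$ and $\omega^{2s}N/K^s\to0$. In each block, apply Lemma A.1 to the numbers $F_{n,i}$, with $R=K$ and $x=h\gamma$. With probability $1-o(1)$, every $L_{n,i}$ is at most $(1+3h)t$.

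On that event, (A.1) forces $L_{n,i}\ge(1-5hs)t=3t/4$ in every block. A dangerous list must then have $X_i\ge5t/12$ for every $i$. Since $\mathbb EX_i^2=O(\omega^2/K)$ and the blocks are independent, the probability that some list has this last property is at most $N\cdot O(\omega^2/K)^s=o(1)$. ∎

### A.3 Choice of parameters

Suppose first that $C\le(k/s)^{(1-\varepsilon)\kappa}$, where we may assume $\varepsilon<1/2$. Take

$$N=\lfloor K^{(1-\varepsilon/2)s}\rfloor,\qquad Q=\lfloor K^{(1-\varepsilon/2)(\kappa-s)}\rfloor.$$

Lemma A.2 applies in Case (I), with $\varepsilon/2$ in place of $\varepsilon$. We use $V_2$ when $\kappa-s=(s-1)/2$. We use $V_1$ when $\kappa-s=s-1$, in which case $s=k^{o(1)}$ gives assumption 3.

Suppose instead that $s\ge2$ is fixed and $C=o(k^\kappa)$. Put $\theta=\max\{C/K^\kappa,1/\log K\}$, which tends to zero. Case (II) applies with $N=\lceil\theta^{1/3}K^s\rceil$ and $Q=\lceil\theta^{1/3}K^{\kappa-s}\rceil$.

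**Theorem 4.1(a).** We may assume $\gamma<1$. If the probe has margin $\gamma$ at $(z,y)$, then (1) gives $f_y\ge\gamma(C-1)/C\ge\gamma/2$. If also $\|f\|\le B$, Lemma A.2 with $\gamma/2$ shows that $y$ is the unique maximizer of the scores with probability $1-o(1)$. By (1), $\mathbb P(\|f\|>B)\le B^{-2}$. Thus $\mathbb E\,\mathrm{Acc}\ge\mathrm{Acc}_\gamma-B^{-2}-o(1)$. The construction does not depend on $B$, so we may let $B\to\infty$.

**Theorem 4.2(a).** Apply the lemma to $v=\eta(x)$. It gives $\mathbb E\eta_{\hat c}(x)\ge\max_c\eta_c(x)-\gamma-o(1)$ when the maximum is at least $\gamma$, and this inequality is trivial otherwise. Integrate over $x$ and let $\gamma\downarrow0$. ∎

## B Proof of Theorems 4.1(b) and 4.2(b)

### B.1 Counting the classes that share $s$ concepts

**Lemma B.1.** *Let $0<\delta<1$ and $R\ge\sqrt{s/\delta}$. Let $\xi\in\mathbb R^s$ satisfy $\mathbb E\|\xi\|^2\le s$, and suppose that $\xi$ and its orthogonal projections onto all subspaces have densities at most one. Let $T$ be independent of $\xi$ and uniform on an interval of length $\ell$ in $[0,2]$. For finitely many vectors with $\|v_c\|\le R$ and disjoint Borel sets $A_c$,*

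$$\sum_c\big(\mathbb P(Tv_c+\xi\in A_c)-\delta\big)\le\Lambda:=\Big(\frac{10}{\sqrt\delta}\Big)^s+\frac{40}{\ell}\begin{cases}(15R/\sqrt s)^{s-1},&s\ge2,\\ \log(3R),&s=1.\end{cases}$$

*Proof.* The density of $Tv+\xi$ is at most one. For $v\ne0$ it is also at most $1/(\ell\|v\|)$. To see this, extend the integral over $T$ to the whole line, which gives $1/(\ell\|v\|)$ times the density of the projection of $\xi$ onto $v^\perp$.

Put $r=\sqrt{s/\delta}$. Except with probability $\delta$ we have $\|\xi\|\le r$, so $u=Tv+\xi$ satisfies $\|u\|\le2\|v\|+r$. If also $\|u\|\ge2r$, then $\|v\|\ge\|u\|/4$. After discarding mass at most $\delta$ for each $c$, all the densities are therefore bounded by the single function

$$\mathbf 1\{\|u\|<2r\}+\frac4{\ell\|u\|}\mathbf 1\{2r\le\|u\|\le3R\}.$$

Since the sets $A_c$ are disjoint, the sum is at most the integral of this function. The unit ball has volume at most $(5/\sqrt s)^s$, and polar coordinates bound the integral by $\Lambda$. ∎

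**Reduction to the lemma.** Consider a final layer with NEC at most $\nu$. At most $\nu C/(s+1)$ classes read more than $s$ concepts. Assign every other class to a set $S$ of exactly $s$ concepts containing those it reads. There are at most $(ek/s)^s$ such sets.

A predicted class must win among the classes assigned to its set $S$. These winning events are disjoint and depend only on $g_S$. This is true for nonlinear scores as well.

Suppose that all but a fraction $\theta$ of the classes are *regular*, in the following sense. For each $S$, the vector $g_S$ generated by a regular class $c$ is a function of some $Tv_c+\xi$ as in Lemma B.1, with the function and the law of $(T,\xi)$ not depending on $c$. Then a uniformly random class is recovered with probability at most

$$\frac\nu{s+1}+\theta+\delta+\frac{(ek/s)^s\Lambda}{C}. \tag{B.1}$$

### B.2 The linear CBL

**Setting.** Let $d=C$, let $y$ be uniform, and put

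$$z=Te_y+\tau G,\qquad T\sim\mathrm{Unif}[1,2],\qquad G\sim N(0,I_C),\qquad\tau^2=A/C.$$

The three random variables are independent, and $A\ge1$ is a constant chosen below. Our hypotheses imply $C\ge k$ for large $k$.

**The probe has a fixed margin.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/C$. Then $\operatorname{Cov}(e_y,z)=\frac3{2C}\Pi$, and $\operatorname{Cov}(z)$ acts as the scalar $(7/3+A)/C$ on $\mathbf 1^\perp$. Hence

$$f(z)=\frac{\mathbf 1}{C}+\frac{3/2}{7/3+A}\,\Pi z.$$

Since $\tau\|G\|_\infty\to0$ in probability, $\mathrm{Acc}_\gamma\to1$ for $\gamma=\frac{3/4}{7/3+A}$.

**Every affine layer fails.** Let $E$ be a $k$-dimensional subspace containing the rows of the layer, and let $P_E$ be the orthogonal projection onto it. Since $\sum_c\|P_Ee_c\|^2=k$, all but a fraction $\delta$ of the classes satisfy $\|P_Ee_c\|^2\le k/(\delta C)$.

For each $S$, the vector $g_S$ is a function of the projection of $z/\tau$ onto an $s$-dimensional subspace of $E$. For the classes above, this projection is $Tv_c+\xi$, where $\xi$ is standard Gaussian and

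$$\|v_c\|\le R:=\sqrt{k/(\delta A)}.$$

We have $R\ge\sqrt{s/\delta}$ for large $k$, because $s=o(k)$. Thus (B.1) applies with $\theta=\delta$ and $\ell=1$.

If $C\ge(k/s)^{(1+\varepsilon)\kappa}$, take $A=1$. Then

$$(ek/s)^s\Lambda\le e^{O_\delta(s)}(k/s)^{(3s-1)/2}\log(k/s)=o(C).$$

If $s\ge2$ is fixed and $\liminf C/k^\kappa>0$, then

$$(ek/s)^s\Lambda=O_{s,\delta}\big(k^s+A^{-(s-1)/2}k^\kappa\big).$$

For a sufficiently large constant $A$, this is at most $\delta C$ for all large $k$.

In both cases (B.1) is eventually at most $\nu/(s+1)+3\delta$. Rescaling $\delta$ proves Theorem 4.1(b). ∎

### B.3 The unrestricted CBL

**Setting.** Let $\delta<1/2$ and $n=\lceil2k/\delta\rceil$. Independently draw uniform classes $c_0,\dots,c_n$, a number $T\sim\mathrm{Unif}[1-2\delta,1-\delta]$ and a vector $U\sim\mathrm{Unif}[-1,1]^n$. Put

$$\eta=Te_{c_0}+\frac\delta{2n}\sum_{i=1}^n(1+U_i)e_{c_i}+\zeta\,\frac{\mathbf 1}{C},$$

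where $\zeta\ge0$ makes the total mass one. Let $x=\eta$, and draw $y$ from $\eta$. Then $\mathrm{Acc}^*\ge1-2\delta$ and $\mathbb P(y\ne c_0)\le2\delta$. It suffices to bound the probability of predicting $c_0$.

Fix any table. Let $a_c\in\mathbb R^k$ be its $c$-th row minus its average row. Let $H$ be the matrix with columns $a_{c_1},\dots,a_{c_n}$.

**Most rows are small combinations of the columns of $H$.** Let $P$ project $\mathbb R^{n+1}$ orthogonally onto the row space of $[a_{c_0},H]$. Its trace is at most $k$, so exchangeability gives $\mathbb EP_{00}\le k/(n+1)$. Hence $P_{00}\le1/2$ with probability at least $1-\delta$.

On that event, $w=(I-P)e_0$ lies in the kernel of $[a_{c_0},H]$ and satisfies $\|w\|^2=w_0\ge1/2$. The coefficients $\alpha_i=-w_i/w_0$, for $1\le i\le n$, give

$$a_{c_0}=H\alpha,\qquad\|\alpha\|^2=(1-w_0)/w_0\le1.$$

**These classes are regular.** Condition on $c_1,\dots,c_n$. The class $c_0$ is still uniform. If $c_0=c$ and $a_c=H\alpha_c$ with $\|\alpha_c\|\le1$, then

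$$g=g_0+\frac\delta{2n}H\Big(T\,\frac{2n}\delta\alpha_c+U\Big),$$

where $g_0$ does not depend on $c$, $T$ or $U$.

So $g_S$ is a function of the projection of the bracketed vector onto an $s$-dimensional subspace of $\mathbb R^n$ containing the rows of $H$ indexed by $S$. The projection of $U$ has second moment $s/3$. By the upper bound on cube sections, every $j$-dimensional projection of $U$ has density at most $2^{-j/2}\le1$.

Thus (B.1) applies with $R=2n/\delta$, $\ell=\delta$ and $\mathbb E\theta\le\delta$. Here $(ek/s)^s\Lambda\le e^{O_\delta(s)}k^{2s-1}$, with an extra factor $\log k$ only when $s=1$. Since $s=k^{o(1)}$, this is $o(C)$ above capacity. The accuracy is at most $\nu/(s+1)+4\delta+o(1)$, uniformly over tables and final layers. Rescaling $\delta$ proves Theorem 4.2(b). ∎

## C Proof of Corollary 4.3 and the remarks

**Corollary 4.3.** The number $C$ is below capacity for $s_*$, which settles $\nu\ge s_*$.

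For $\nu<s_*$, keep a uniformly random set of $\lfloor\nu C/s_*\rfloor$ rows of $W_F$ and set the rest to zero. On the event of Lemma A.2 the winner has positive score, so it remains the winner if its row is kept. This happens independently with probability $\nu/s_*-o(1)$, which gives the lower bound.

If $s_*\ge2$, then $C$ is above capacity for $s_*-1$, and (2) shows that the factor is optimal. If $s_*=1$, take $y$ uniform and $x=z=e_y$. At most $\nu C$ classes have nonzero rows, and at most one other class is ever predicted. The accuracy is then at most $\nu+1/C$. ∎

**Deterministic tables.** Section A.3 with $\kappa=s$ gives $Q=1$. Doubling $M$ makes it binary and changes no prediction, so both parts (a) hold with exponent $s$.

Conversely, take $y$ uniform and $x=z=e_y$. Both layers output row $y$ of the binary table, so each $g_S$ has at most $2^s$ values. The reduction in Section B.1 bounds the accuracy by $\nu/(s+1)+(2ek/s)^s/C$. The last term vanishes above capacity. ∎

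**BCE-trained logits.** Fix a table and a concept $j$, and let $\tilde z=(1,z)$. For the logit $w^\top\tilde z$, the population BCE is strictly convex in $w$, with gradient

$$\mathbb E\big[(\operatorname{sigmoid}(w^\top\tilde z)-\tfrac12-\rho M_{yj})\,\tilde z\big].$$

The gradient is continuously differentiable and vanishes at $(w,\rho)=(0,0)$. Its derivative in $w$ there is the invertible matrix $\frac14\mathbb E\tilde z\tilde z^\top$. By the implicit function theorem, the trained logits equal $4\rho M^\top f(z)+o(\rho)$ for each $z$.

Our final layer has no bias, so a unique maximizer of $W_FM^\top f(z)$ remains the prediction for small $\rho>0$. Section A.3 bounds from below the probability that $y$ is that unique maximizer. Fatou's lemma gives the same bound for $\liminf_{\rho\downarrow0}\mathbb E\,\mathrm{Acc}$. ∎

## D Proof of Theorem 4.4

Fix $x$. Let $t=\max_c\eta_c$, let $S_c$ be the list of class $c$, and let $p=\mathbb E[o\mid x,\text{lists}]$. Define

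$$I_c=\frac1s\sum_{c'\ne c}\eta_{c'}\,|S_c\cap S_{c'}|,\qquad r_c=\frac1{\rho s}\sum_{j\in S_c}\mathbb P(o_j=1\mid x,\,y=c,\,\text{lists})\in[0,1].$$

Put $u=\sum_c\eta_c(1-r_c)$ and $w=\rho^{-1}\sqrt{2/s}\,\|\hat g-p\|$. Averaged over $x$ and the lists, $u$ has mean $\mu$. By Pinsker's and Jensen's inequalities, $w$ has mean at most $\rho^{-1}\sqrt{\mathcal E/s}$.

**First, we bound the loss pointwise.** The average of $p/\rho$ over any list $S_c$ is at most $\eta_c+I_c$. Over the list of a Bayes class it is at least $t-u$. Replacing $p$ by $\hat g$ changes the difference of two such averages by at most $w$. The predicted class $\hat c$ therefore satisfies

$$\Delta:=t-\eta_{\hat c}\le I_{\hat c}+u+w.$$

If $\eta_{\hat c}<t/4$ and $I_{\hat c}\le t/2$, then $I_{\hat c}\le2\Delta/3$, so $\Delta\le3(u+w)$. Also $\Delta\le t$ always. Combining the cases,

$$\Delta\le\max_{c:\,\eta_c\ge t/4}I_c+3(u+w)+t\,\mathbf 1\{\max_cI_c>t/2\}. \tag{D.1}$$

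**Second, we average over the lists.** Given $S_c$, the variable $I_c$ is a sum of independent terms in $[0,t/s]$. Its mean is at most $s/k$, and its variance is at most $t/k$. At most $4/t$ classes have $\eta_c\ge t/4$. The first term of (D.1) therefore has expectation at most

$$\frac sk+\sqrt{\frac4t\cdot\frac tk}=\frac sk+\frac2{\sqrt k}.$$

The Chernoff bound gives $\mathbb P(I_c>t/2)\le(2es/(kt))^{s/2}$. Put $t_0=2es\,C^{2/s}/k$. The last term of (D.1) has expectation at most $t\min\{1,(t_0/t)^{s/2}\}$, which is at most $t_0$ because $s\ge2$.

Finally, $s/k+t_0\le7s\,C^{2/s}/k$. Integrating (D.1) over $x$ completes the proof. ∎
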